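# Stale Recommendations in Huge-Scale Assortment Optimization: How the Visiting Order Decides Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual method `SPFOM` of Zhu et al. (2026) stores one assortment for each of $n$ customers and re-optimizes $B$ of them per iteration. It then moves the shadow prices by the excess demand of all stored assortments, most of which are stale. We ask whether these assortments can be deployed as they stand, and find that the answer depends on the order of visits. Under cyclic or reshuffled sweeps, the inventory overload can remain of order $n$ forever, however small the step size. Under uniform sampling, and under any schedule whose waiting-time probabilities decrease geometrically, the stored assortments converge linearly to an error floor once prices are kept bounded. This holds for every choice model, without averaging or regularization. For uniform sampling, the contraction factor is $1-2B/(3n)$ and the overload floor is $O(\sqrt{nB})$, which is tight in the worst case. In the long run, only nearly indifferent customers contribute to the overload. Averaging the iterates gives per-customer error $\epsilon$ after $O(n\log(1/\epsilon)+1/\epsilon^2)$ single-customer optimizations, improving a recent bound of $O(n/\epsilon^{2/3}+1/\epsilon^2)$ on these problems.

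## 1. Introduction

A large retail platform cannot recompute every recommendation whenever the value of its inventory changes. It can keep a table with one assortment per customer, refresh a few entries at a time, and coordinate the entries through shadow prices. Zhu et al. (2026) turn this design into an algorithm, `SPFOM`, for the choice-based linear program (CBLP). Each iteration gives $B$ sampled customers their best assortments at the current shadow prices. It then raises the shadow price of each product that the table oversells and lowers that of each product it undersells.

There is reason to distrust such a table. Best responses jump as prices move, which is why dual methods for linear programs normally average their primal iterates. Zhu et al. state a linear convergence theorem for a regularized variant, but these jumps contradict that statement (Remark 1). Staleness appears to make matters worse, and suggests refreshing customers in turn so that no entry grows old. This leads to our research question: *In what order must customers be visited for a table of stale recommendations to be nearly feasible and nearly optimal?*

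### 1.1. Our Contributions

We identify a condition on the visiting schedule under which staleness damps the price dynamics. We call a schedule *front-loaded* if each customer's next visit is more likely to occur in the coming iteration than in the one after, by a fixed factor. The condition allows unequal visiting rates, dependence among customers, and adaptive schedules. Under it, and with prices projected onto a bounded set, the last iterate converges linearly to an explicit floor, at a rate that does not depend on the market (Theorem 1). For the unmodified algorithm with uniform sampling, the long-run mean-square overload is at most $nB$ for *every* step size (Theorem 2).

We then locate the source of the floor. Up to constants, $n$ can be replaced by the number $N$ of customers who are nearly indifferent between two assortments at the optimal shadow prices (Theorem 3). For generic multinomial logit (MNL) markets that cannot sell out, and small step sizes, $N$ is at most the number of products (Corollary 1). Lower bounds match the worst-case floor for all $n$ and $B$, and match the dependence on $N$ when $B=1$ (Theorem 4).

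The condition cannot be dropped. Cyclic order minimizes the age of the oldest entry, yet it can make planned sales swing forever between zero and twice the capacity. Random reshuffling can do the same (Theorem 5). No analysis based only on upper bounds for the delays can therefore yield our guarantees.

Finally, averaging the table improves the oracle bound of Dubois-Taine et al. (2026) for the CBLP and its network version (Corollaries 2 and 3).

### 1.2. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the guarantees and the lower bounds. Section 5 treats averaging and bundling, and Section 6 lists open questions. All proofs appear in the Online Appendix.

## 2. Related Work

The CBLP is the standard deterministic model of revenue management under customer choice (Liu and van Ryzin 2008). For attraction models it is equivalent to the sales-based linear program (SBLP) of Gallego et al. (2015). The algorithm we study is due to Zhu et al. (2026).

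Dual decomposition usually recovers primal solutions by averaging (Nedić and Ozdaglar 2009), or relies on strictly concave utilities, as in the asynchronous scheme of Low and Lapsley (1999). For separable problems with $n$ agents, Dubois-Taine et al. (2026) obtain a primal solution with per-agent error $\epsilon$ from $O(n/\epsilon^{2/3}+1/\epsilon^2)$ best responses. Their method has a stochastic subgradient stage and a Frank–Wolfe stage. Bonnans et al. (2023) keep one action per agent, as we do, but for a smooth aggregate objective and with vanishing switching probabilities. For programs with one variable per customer and a fixed number of constraints, Gao et al. (2023) reach error $\tilde O(\sqrt{n/K})$ by averaging $K$ online passes. The order $\sqrt n$ is thus familiar from one-pass methods. Our results concern a table that is overwritten indefinitely, with a constant step size and a general schedule.

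In the dual space, `SPFOM` is the stochastic average gradient method (Schmidt et al. 2017) applied to a polyhedral function. For smooth strongly convex sums, both random and cyclic orders converge, and one delay-based argument covers them (Zhu, Heath, and Mitra 2026). Theorem 5 shows that the two orders separate in our setting. Heinrich et al. (2021) find a related contrast for best-response play in random games.

Our potential function borrows three ideas from continuous-time dynamics. The first is that total regret serves as a storage function for best-response dynamics (Hofbauer and Sandholm 2009, Fox and Shamma 2013). Martinez-Piazuelo et al. (2022) couple population dynamics of this general kind with dual variables. The second is that convex memory kernels stabilize scalar delay equations (Levin and Nohel 1964); front-loading is a stochastic counterpart of that hypothesis. The third is the heavy-ball energy that decays at two thirds of the friction rate (Aujol et al. 2022). These works treat deterministic systems. So do Kara et al. (2022), who allow Erlang revision times with static payoffs and leave dynamic payoffs open. The step that appears to be new here is to weight each customer's regret by her current probability of being visited. It handles finite populations, discrete steps, and general schedules together.

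## 3. Model Setup and Problem Formulation

### 3.1. CBLP

There are $n$ customers and $m$ products. Product $j$ has price $r_j>0$ and capacity $c_j\ge0$, and $\bar r=\max_j r_j$. Offered assortment $S$, customer $i$ buys product $j$ with probability $\pi_{ij}(S)$. Under the MNL model,
$$\pi_{ij}(S)=\frac{w_{ij}}{w_{i0}+\sum_{k\in S}w_{ik}},\qquad j\in S.$$
Theorems 1–3 allow any choice model and any family of permitted assortments that includes the empty one. The lower bounds use only the MNL model.

Let $\mathcal Y_i\subset\mathbb R^m_+$ be the finite set of sales vectors $(\pi_{ij}(S))_j$ of customer $i$. It contains $0$, and its Euclidean diameter is at most $\sqrt2$. A *plan* is a tuple $y=(y_1,\dots,y_n)$ with $y_i\in\operatorname{conv}\mathcal Y_i$. Its total sales are $Y=\sum_i y_i$, its excess demand is $v=Y-c$, and its *overload* is $\|v^+\|$. All norms are Euclidean. The CBLP is
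$$\mathrm{OPT}=\max\{r^\top Y:\ y\text{ is a plan},\ Y\le c\}.$$
Under the MNL model with unrestricted assortments, this is the SBLP.

For shadow prices $\eta\ge0$, define
$$\Lambda(y,\eta)=r^\top Y-\eta^\top(Y-c),\qquad D(\eta)=\max_y\Lambda(y,\eta).$$
Fix an optimal plan $y^*$ and a minimizer $\eta^*\ge 0$ of $D$, so that $D(\eta^*)=\mathrm{OPT}$. Let $b_i(\eta)$ maximize $(r-\eta)^\top y_i$ over $\mathcal Y_i$. The *regret* of $y_i$ at $\eta$ is
$$h_i(y_i,\eta)=(r-\eta)^\top\big(b_i(\eta)-y_i\big)\ge0 .$$
For the lower bounds, we assume that identical customers break ties identically and that the empty assortment is chosen whenever it is optimal.

### 3.2. Error Measure

Let $R>0$ satisfy $R\ge2\|\eta^*\|$. Under the MNL model one can take $R=2\|r\|$. Indeed, a product with $\eta_j\ge r_j$ need not be offered, so we may choose $\eta^*\le r$. Put $\mathcal P_R=\{\eta\ge0:\|\eta\|\le R\}$ and
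$$\mathrm{Err}(y)=\mathrm{OPT}-r^\top Y+R\|v^+\|=\max_{\xi\in\mathcal P_R}\big[\mathrm{OPT}-\Lambda(y,\xi)\big].$$
This quantity bounds the revenue shortfall. Since $\Lambda(y,\eta^*)\le\mathrm{OPT}$, it also bounds the overload: $\|v^+\|\le2\,\mathrm{Err}(y)/R$.

## 4. Methodology Framework and Analysis

### 4.1. The Primal-Dual Approach with a General Schedule

> **Algorithm 1** (`SPFOM`). **Input:** step size $\tau>0$ and price set $\mathcal P$.
>
> Set $y^0=0$ and $\eta^0=0$. For $t=1,2,\dots$:
> 1. Select a batch $I_t$ of customers.
> 2. Set $y_i^t=b_i(\eta^{t-1})$ for $i\in I_t$, and $y_i^t=y_i^{t-1}$ otherwise.
> 3. Set $v^t=Y^t-c$ and $\eta^t=\Pi_{\mathcal P}(\eta^{t-1}+\tau v^t)$.

Here $\Pi_{\mathcal P}$ is the Euclidean projection. We call the version with $\mathcal P=\mathbb R^m_+$ *original* and the version with $\mathcal P=\mathcal P_R$ *safeguarded*. The safeguard only rescales a price vector whose norm would exceed $R$. *Uniform sampling* means that the batches are independent uniformly random sets of size $B$. The original version with uniform sampling is Algorithm 2 of Zhu et al. (2026).

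**Remark 1.** Theorem 2 of Zhu et al. asserts that the iterates of a regularized variant converge in mean square to the optimum of a penalized problem. This cannot hold as stated. Take one customer and one product, with $w_{11}=w_{10}$ and $r=1$. The inner solution is $1/2$ when $\eta<1$ and $0$ when $\eta>1$. At $\eta=1$, the inner solver returns a value that does not depend on $c$. The iterates therefore take at most three values, whatever the price update. For $c\in(0,1/4)$ and a small regularization parameter $\mu$, however, the optimum under a quadratic overload penalty is $c$ plus a fixed multiple of $\mu$.

Let $\mathcal F_t$ be the history through iteration $t$, and let $p_i^t=\Pr(i\in I_{t+1}\mid\mathcal F_t)$.

**Definition 1.** For $\alpha\in(0,1]$, a schedule is *$(\alpha,B)$-front-loaded* if, for all $i$ and $t\ge0$,
$$\Pr(i\notin I_{t+1},\,i\in I_{t+2}\mid\mathcal F_t)\le(1-\alpha)p_i^t,\qquad p_i^t\ge\alpha,\qquad \mathbb E|I_{t+1}|^2\le B^2 .$$

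Uniform sampling qualifies with $\alpha=B/n$. So do independent stationary renewal schedules whose gap distributions satisfy $f_i(a+1)\le(1-\alpha)f_i(a)$ for all $a\ge1$, with $B$ equal to one plus the mean batch size. These include sampling with unequal probabilities, truncated geometric gaps, and bursty mixtures of geometric gaps.

### 4.2. Optimality Guarantees

**Theorem 1 (Linear Convergence to a Floor).** *Under any $(\alpha,B)$-front-loaded schedule, safeguarded `SPFOM` satisfies, for all $\tau>0$ and $t\ge1$,*
$$\mathbb E\,\mathrm{Err}(y^t)\le\frac{2B\bar r}{\alpha}\Big(1-\frac{2\alpha}3\Big)^{t-1}+\frac{4\tau B^2}{\alpha^2}+\frac{3\alpha R^2}{\tau}.$$
*In particular, uniform sampling with $\tau=R\sqrt B/n^{3/2}$ gives*
$$\mathbb E\,\mathrm{Err}(y^t)\le2n\bar r\Big(1-\frac{2B}{3n}\Big)^{t-1}+7R\sqrt{nB}.$$

The proof is in Section EC.1.2. To see the mechanism, regard the price step as a velocity. Its kinetic energy trades off against the sum of the customers' regrets, each weighted by the probability of a visit. A visit erases one regret and so removes energy. Energy can also enter, because the weight of a waiting customer may grow. Front-loading says that the first effect dominates.

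The safeguard is unnecessary in the long run. For a process $X_t$, write
$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X_t .$$

**Theorem 2 (Stability at Every Step Size).** *Under any $(\alpha,B)$-front-loaded schedule and for every $\tau>0$, original `SPFOM` satisfies*
$$\langle\|v^+\|^2\rangle\le B^2/\alpha,\qquad\langle\mathrm{OPT}-r^\top Y\rangle\le\tau B^2/\alpha^2 .$$
*For uniform sampling these bounds are $nB$ and $\tau n^2$.*

The proof is in Section EC.1.3. The first bound averages the squared overloads of individual iterates, so overselling at one time cannot cancel underselling at another. Theorem 2 holds from any initial state. So does Theorem 1, with a different coefficient on the geometric term.

### 4.3. Marginal Customers

Call customer $i$ *$\varepsilon$-marginal* if at least two vectors $y_i\in\mathcal Y_i$ have $h_i(y_i,\eta^*)\le\varepsilon$.

**Theorem 3 (Adaptation to the Market).** *Consider uniform sampling, and let $N$ be the number of $20\tau n$-marginal customers.*

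*(a) Safeguarded `SPFOM` satisfies, for all $t$,*
$$\mathbb E\,\mathrm{Err}(y^t)\le8n\bar r\Big(1-\frac B{2n}\Big)^t+7\Big(\tau nN+\frac{BR^2}{\tau n}\Big).$$

*(b) Original `SPFOM` satisfies*
$$\langle\|v^+\|^2\rangle\le2BN,\qquad\langle\mathrm{OPT}-r^\top Y\rangle\le2\tau nN,\qquad\langle\#\{i:y_i\ne y_i^*\}\rangle\le2N .$$

Suppose, for example, that $R$ and $\bar r$ are fixed and that $O(n\varepsilon)$ customers are $\varepsilon$-marginal when $\varepsilon=20n^{-1/3}$. Then $B=1$ and $\tau=n^{-4/3}$ give error $O(n^{1/3})$ after $O(\log n)$ visits per customer. No growth condition on $D$ is needed. In the long run, the dependence on $n$ can disappear altogether.

**Corollary 1.** *Consider an MNL market with unrestricted assortments and fixed positive product weights, in which $(w_{10},\dots,w_{n0})$ has a joint density. With probability one, if $\mathrm{OPT}<r^\top c$, then $N\le m$ for all sufficiently small $\tau$. In that case original `SPFOM` with uniform sampling has $\langle\|v^+\|^2\rangle\le2Bm$, and on average at most $2m$ customers deviate from $y^*$.*

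Both results are proved in Section EC.1.4. The hypothesis $\mathrm{OPT}<r^\top c$ matters. If all stock can be sold, then $\eta^*=r$ is optimal and every customer is marginal.

### 4.4. Lower Bounds and Parallel Computing

Let $\mathcal M(N)$ be the MNL market with one product of price $r$ and capacity $N/4$, in which $N$ customers have $w_{i1}=w_{i0}$ and the others have $w_{i1}=0$. Here $\eta^*=r$, and exactly $N$ customers are marginal. With $R=2r$, we have $\mathrm{Err}(y)=r|v|$.

**Theorem 4 (Tightness of the Floor).** *Consider either version of `SPFOM` with uniform sampling and $R=2\|r\|$.*

*(a) Let $B=1$, $2\le N\le n/4$, and $\tau\le10^{-4}r/n$. In $\mathcal M(N)$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E(v^t)^+\ge10^{-3}\sqrt N .$$

*(b) For all $1\le B\le n$, there is an MNL market with $\lceil8n/B\rceil$ products in which*
$$\mathbb E\,\mathrm{Err}(y^t)\ge R\sqrt{nB}/18\quad\text{for every }t,$$
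*even if Step 3 is replaced by an arbitrary price rule. In this market, original `SPFOM` with $\tau\le1/(6n)$ has $\langle\|v^+\|^2\rangle\ge nB/324$.*

The proof is in Section EC.1.5. By part (a), shrinking the step size does not remove the floor, even with one product.

Running $k$ workers in parallel replaces $B$ by $kB$. Theorem 1 then gives a $k$-fold gain in the contraction rate, as Zhu et al. anticipated, but with a floor that is $\sqrt k$ times higher. By part (b), the higher floor is unavoidable when the number of products is of order $n/(kB)$. The reason is that all customers in a batch see the same prices and can be sent to the same product.

### 4.5. Sweeps

Suppose $n=\ell B$ for an integer $\ell\ge2$. A *sweep* is a sequence of $\ell$ batches of size $B$ that partition the customers. Cyclic order repeats one sweep, and random reshuffling draws each sweep afresh.

**Theorem 5 (Failure of Sweeps).** *Run either version of `SPFOM` on $\mathcal M(n)$, with $R=2r$ and any $\tau\le rB/n^2$. Suppose that either*

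*(a) the order is cyclic and $\eta^0=0$; or*

*(b) the schedule is any sequence of sweeps and $\eta^0\in[r-\tau n/4,\,r)$.*

*Then $(Y^t,\eta^t)$ is eventually periodic with period $2\ell$. Sales swing between zero and twice the capacity, and $\langle v^+\rangle\ge n/16$.*

The proof is in Section EC.1.6. With the same market, step size, and initial state, uniform sampling gives $\langle v^+\rangle\le\sqrt{nB}$ for the original version. Case (b) shows that an almost exact initial price does not help.

**Remark 2.** Cyclic order also has bad orbits at larger step sizes. If $n=k\ell B$ with $k$ odd and $\tau\le r/(B\ell^2)$, then from a suitable initial state $v^t$ oscillates between $\pm\ell B/4$ forever (Section EC.1.6). At the step size of Theorem 1, and for suitable $n/B$, this amplitude has order $n^{3/4}B^{1/4}$.

## 5. Extensions

### 5.1. Extension 1: Randomized Recommendations

The floor applies to individual iterates. A platform that may randomize can go below it by averaging them.

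**Corollary 2.** *Run safeguarded `SPFOM` with uniform sampling, $B=1$, and $\tau=R/(n\sqrt T)$, where $T\ge n$. Let $\bar y$ be the average of $y^t$ over $t_0\le t<t_0+T$. Then*
$$\frac1n\,\mathbb E\,\mathrm{Err}(\bar y)\le2\bar r\Big(1-\frac2{3n}\Big)^{t_0-1}+\frac{6R}{\sqrt T}.$$
*Hence $O(n\log(\bar r/\epsilon)+R^2/\epsilon^2)$ best responses give per-customer error $\epsilon\le\bar r/2$.*

At $\epsilon=n^{-1/2}$, with $R$ and $\bar r$ fixed, this is $O(n\log n)$ best responses. The bound of Dubois-Taine et al. (2026) is $O(n^{4/3})$. Their result does not need a known multiplier bound or a feasible starting plan, whereas ours uses both. The MNL model supplies them at no cost.

### 5.2. Extension 2: Bundling and General Separable Problems

Let each customer choose from a compact set of pairs, each consisting of a revenue and a resource consumption vector. Suppose her revenues span an interval of length at most $\bar r$, and her consumption vectors have diameter at most $\sqrt2\,d$. Assume that strong duality holds for the convexified problem, with an optimal multiplier of norm at most $R/2$.

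**Corollary 3.** *Suppose `SPFOM` starts from a feasible plan and $\eta^0=0$. Then Theorems 1 and 2 hold, in their general forms, with $B^2$ replaced by $d^2B^2$. Corollary 2 holds with $\tau=R/(dn\sqrt T)$ and with $6R$ replaced by $6dR$.*

For network revenue management in which each bundle contains at most $k$ base products, one can take $d=\sqrt k$. Both corollaries are proved in Section EC.1.7.

## 6. Conclusions and Future Research

Under a front-loaded schedule, a table of stale best responses stays nearly feasible and nearly optimal. Under sweeps, which keep the table fresher, it can oscillate on the scale of the whole market. Sampling with replacement is therefore a substantive part of `SPFOM`, and replacing it by a shuffled pass is unsafe.

Three questions remain open. We have shown that front-loading is sufficient and cannot simply be dropped, but we do not claim that it is necessary. Our lower bound for the factor $\sqrt B$ uses on the order of $n/B$ products, so the dependence on $B$ may be milder when $m$ is fixed. Finally, we have not determined the floor of the regularized variant.

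---

# Online Appendix

## EC.1. Omitted Proofs

### EC.1.1. Preliminaries

Set $\eta^{-1}=0$. Since $v^0\le0$, Step 3 then also holds at $t=0$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\Delta^t=\eta^t-\eta^{t-1}$, and $\delta^t=v^{t+1}-v^t$. Define the following $\mathcal F_t$-measurable quantities:

| Quantity | Meaning |
|---|---|
| $K_t=\lVert\Delta^t\rVert^2/(2\tau)$ | kinetic energy of the prices |
| $P_t=(v^t)^\top\Delta^t$ | decrease of $\Lambda$ caused by the price step |
| $J_t=\frac12\mathbb E_t\lVert\delta^t\rVert^2$ | noise from the next batch |
| $Z_t=\sum_ip_i^th_i(y_i^t,\eta^{t-1})$ | weighted regret before the price step |
| $H_t=\sum_ip_i^th_i(y_i^t,\eta^t)$ | weighted regret after the price step |
| $V_t=\Lambda(y^t,\eta^{t-1})-\mathrm{OPT}$ | Lagrangian gap |
| $G_t=D(\eta^t)-\mathrm{OPT}\ge0$ | dual gap |

Because $\|\delta^t\|\le\sqrt2\,|I_{t+1}|$, we have $\mathbb EJ_t\le B^2$.

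**Lemma EC.1.** *For either version, any $(\alpha,B)$-front-loaded schedule, all $t\ge0$, and all $\xi\in\mathcal P$,*
$$\mathbb E_tK_{t+1}\le K_t+Z_t-H_t+\tau J_t,\tag{1}$$
$$\mathbb E_tZ_{t+1}\le(1-\alpha)H_t,\tag{2}$$
$$\mathbb E_tV_{t+1}=V_t-P_t+H_t,\qquad P_t\ge2K_t,\tag{3}$$
$$G_{t-1}-V_t\le Z_t/\alpha,\qquad G_t+P_t-V_t\le H_t/\alpha,\tag{4}$$
$$\mathrm{OPT}-\Lambda(y^t,\xi)-(P_t-V_t)\le\frac{(\Delta^t)^\top(\xi-\eta^t)}\tau\le\frac{\|\eta^{t-1}-\xi\|^2-\|\eta^t-\xi\|^2}{2\tau}.\tag{5}$$
*From an arbitrary initial state, the same statements hold for $t\ge1$.*

*Proof.* The vector $\nu=\tau v^t-\Delta^t$ lies in the normal cone of $\mathcal P$ at $\eta^t$. Hence
$$\eta^t=\Pi_{\mathcal P}(\eta^t+\nu),\qquad\eta^{t+1}=\Pi_{\mathcal P}(\eta^t+\nu+\Delta^t+\tau\delta^t).$$
Projections are nonexpansive, so $\|\Delta^{t+1}\|\le\|\Delta^t+\tau\delta^t\|$. Let $d_i=b_i(\eta^t)-y_i^t$. Then $\mathbb E_t\delta^t=\sum_ip_i^td_i$, and therefore
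$$\mathbb E_tK_{t+1}\le K_t+\sum_ip_i^t(\Delta^t)^\top d_i+\tau J_t .$$
Optimality of $b_i(\eta^{t-1})$ gives
$$h_i(y_i^t,\eta^{t-1})\ge(r-\eta^{t-1})^\top d_i=h_i(y_i^t,\eta^t)+(\Delta^t)^\top d_i .$$
The last two displays prove (1).

The regret $h_i(y_i^{t+1},\eta^t)$ is zero if $i\in I_{t+1}$, and equals $h_i(y_i^t,\eta^t)$ otherwise. Definition 1 says that $\mathbb E_t[\mathbf 1\{i\notin I_{t+1}\}\,p_i^{t+1}]\le(1-\alpha)p_i^t$. This proves (2).

We have $V_t-P_t=\Lambda(y^t,\eta^t)-\mathrm{OPT}$, and visiting customer $i$ raises $\Lambda(\cdot,\eta^t)$ by $h_i(y_i^t,\eta^t)$. This gives the equality in (3). The inequality in (3) follows from $\nu^\top\Delta^t\ge0$.

For (4), use $p_i^t\ge\alpha$ and $\sum_ih_i(y_i,\eta)=D(\eta)-\Lambda(y,\eta)$.

The left side of (5) equals $(v^t)^\top(\xi-\eta^t)$, so the first inequality is $\nu^\top(\xi-\eta^t)\le0$. The second follows by expanding $\|(\xi-\eta^t)+\Delta^t\|^2$. ∎

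### EC.1.2. Proof of Theorem 1

Put $q=1-2\alpha/3\in[1/3,1)$, $\lambda=2\alpha^2/(9q)$, and $M_t=\|\eta^{t-1}-\eta^*\|^2/(2\tau)$. Define the potential
$$L_t=K_t+\frac1q\Big(Z_t+\frac\alpha3V_t\Big)+\lambda M_t .$$
The diameter of $\mathcal P_R$ is at most $\sqrt2R$, so $\lambda M_t\le\Gamma:=2\alpha^2R^2/(3\tau)$. By (4), $\alpha V_t\ge-Z_t$, and hence
$$L_t\ge K_t+\tfrac23Z_t.\tag{6}$$

Since $\Lambda(y^t,\eta^*)\le\mathrm{OPT}$, inequality (5) with $\xi=\eta^*$ gives $M_{t+1}\le M_t+P_t-V_t$. Combine this with (1)–(3) to bound $\mathbb E_tL_{t+1}$. The coefficient of $H_t$ is $-1+(1-\alpha+\alpha/3)/q=0$. The coefficient of $V_t-P_t$ is $\alpha/(3q)-\lambda=\alpha/3$. Using $P_t\ge2K_t$, we obtain
$$\begin{aligned}\mathbb E_tL_{t+1}&\le K_t-\tfrac\alpha3P_t+Z_t+\tfrac\alpha3V_t+\lambda M_t+\tau J_t\\&\le qL_t+(1-q)\Gamma+\tau J_t.\end{aligned}\tag{7}$$

Initially $K_0=0$, $V_0\le0$, and $\mathbb EZ_0\le\bar r\,\mathbb E|I_1|\le B\bar r$. Thus $\mathbb EL_0\le B\bar r/q+\Gamma$, and (7) gives
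$$\mathbb EL_t\le B\bar r\,q^{t-1}+\Gamma+\frac{3\tau B^2}{2\alpha}.\tag{8}$$

Maximize the first inequality in (5) over $\xi\in\mathcal P_R$. By the arithmetic-geometric mean inequality,
$$\mathrm{Err}(y^t)\le P_t-V_t+\frac{\sqrt2R\|\Delta^t\|}\tau\le P_t-V_t+\frac{K_t}\alpha+\frac{\alpha R^2}\tau.\tag{9}$$
By (4), and by (1) with $K_{t+1}\ge0$, we have $\alpha(P_t-V_t)\le H_t\le K_t+Z_t+\tau J_t$. Together with (6), this yields
$$\mathrm{Err}(y^t)\le\frac{2L_t+\tau J_t}\alpha+\frac{\alpha R^2}\tau .$$
Take expectations and insert (8). The terms containing $B^2$ total at most $4\tau B^2/\alpha^2$. Those containing $R^2$ total $7\alpha R^2/(3\tau)$. ∎

### EC.1.3. Proof of Theorem 2

We first prove two bounds that hold for either version:
$$\langle P\rangle\le\frac{\tau\langle J\rangle}\alpha,\qquad\langle G+\mathrm{OPT}-\Lambda(y,\xi)\rangle\le\frac{\tau\langle J\rangle}{\alpha^2}\quad(\xi\in\mathcal P).\tag{10}$$

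Let $\Psi_t=K_t+Z_t+\alpha V_t$, which is nonnegative by (4). By (1)–(3),
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\alpha P_t+\tau J_t .$$
Summing over $t$ gives the first bound.

By (1) and (2),
$$\mathbb E_t[K_{t+1}+Z_{t+1}]\le K_t+Z_t-\alpha H_t+\tau J_t,\tag{11}$$
so $\langle H\rangle\le\tau\langle J\rangle/\alpha$. By (4) and (5),
$$G_t+\mathrm{OPT}-\Lambda(y^t,\xi)\le\frac{H_t}\alpha+\frac{\|\eta^{t-1}-\xi\|^2-\|\eta^t-\xi\|^2}{2\tau}.\tag{12}$$
The last term telescopes, which gives the second bound.

In the original version, $\Delta_j^t=\tau v_j^t$ whenever $v_j^t>0$. Hence $P_t\ge2K_t\ge\tau\|(v^t)^+\|^2$. Now apply (10) with $\xi=0$ and $\langle J\rangle\le B^2$. ∎

### EC.1.4. Proofs of Theorem 3 and Corollary 1

Here $\alpha=B/n$. Put $\varepsilon=20\tau n$ and
$$A(y)=\sum_ih_i(y_i,\eta^*)=\mathrm{OPT}-\Lambda(y,\eta^*),\qquad A_t=A(y^t).$$
Then $0\le A(y)\le\mathrm{Err}(y)$ and $A(y^*)=0$. If customer $i$ is not $\varepsilon$-marginal, then $y_i^*=b_i(\eta^*)$, and every other vector in $\mathcal Y_i$ has regret above $\varepsilon$. So in any plan with all $y_i\in\mathcal Y_i$, at most $A(y)/\varepsilon$ nonmarginal customers deviate from $y^*$.

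Apply this to $y^t$ and to $b=(b_i(\eta^t))_i$. At most $N+(A_t+A(b))/\varepsilon$ of the differences $d_i=b_i(\eta^t)-y_i^t$ are nonzero. By Cauchy–Schwarz,
$$\|\delta^t\|^2\le2B\,\#\{i\in I_{t+1}:d_i\ne0\}.$$
Also $\alpha A(b)=\mathbb E_tA_{t+1}-(1-\alpha)A_t$ and $\tau B/\varepsilon=\alpha/20$. Therefore
$$\tau J_t\le\tau\alpha BN+\frac\alpha{20}\big(\mathbb E_tA_{t+1}-A_t+2\alpha A_t\big).\tag{13}$$

*Part (b).* The process $A_t$ is bounded, and (10) with $\xi=\eta^*$ gives $\alpha^2\langle A\rangle\le\tau\langle J\rangle$. Averaging (13) yields $\langle J\rangle\le\alpha BN+\langle J\rangle/10$, so $\langle J\rangle\le2\alpha BN$. The first two claims now follow from (10), as in Theorem 2. The third follows from $\langle A\rangle/\varepsilon\le N/10$.

*Part (a).* Let $v^*\le0$ be the excess demand of $y^*$. Then
$$(v^*)^\top\Delta^t\le-(v^*)^\top\eta^{t-1}=\Lambda(y^*,\eta^{t-1})-\mathrm{OPT}\le G_{t-1}.$$
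Cauchy–Schwarz gives $\|v^t-v^*\|^2\le2n(N+A_t/\varepsilon)$. Using (4),
$$\begin{aligned}P_t-V_t&\le\frac{Z_t}\alpha+\|v^t-v^*\|\,\|\Delta^t\|\\&\le\frac{Z_t+K_t}\alpha+\frac{\alpha\tau}2\|v^t-v^*\|^2\le\frac{Z_t+K_t}\alpha+\tau BN+\frac{A_t}{20}.\end{aligned}$$

Let $F=\tau nN+\alpha R^2/\tau$ and $U_t=L_t/\alpha-A_t/20$. The last display, (6), and (9) give $\mathrm{Err}(y^t)\le2U_t+F+3A_t/20$. Since $A_t\le\mathrm{Err}(y^t)$,
$$A_t\le\mathrm{Err}(y^t)\le\tfrac54(2U_t+F).\tag{14}$$
Insert (13) into (7), divide by $\alpha$, and then use (14):
$$\mathbb E_tU_{t+1}\le qU_t+\frac{\alpha A_t}{15}+\frac23\Gamma+\tau BN\le\Big(1-\frac\alpha2\Big)U_t+\frac{13}{12}\alpha F .$$
Because $U_0\le3n\bar r+\frac23F$, induction gives $\mathbb EU_t\le3n\bar r(1-\alpha/2)^t+\frac{13}6F$. Substituting into (14) proves (a). ∎

*Proof of Corollary 1.* Let $u=r-\eta^*$. If $u\le0$, then $\mathrm{OPT}=c^\top\eta^*\ge c^\top r$. So under the hypothesis some $u_j$ is positive, and $z_i:=u^\top b_i(\eta^*)>0$ for all $i$.

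The definition of $z_i$ says that $\sum_{j\in S}w_{ij}(u_j-z_i)\le w_{i0}z_i$ for all $S$, with equality exactly for optimal $S$. Hence
$$w_{i0}z_i=\sum_jw_{ij}(u_j-z_i)^+ ,$$
and the optimal assortment is unique unless $z_i=u_j$ for some $j=j(i)$. In that case
$$w_{i0}=\sum_kw_{ik}\big(u_k/u_{j(i)}-1\big)^+ .$$

Fix $m+1$ customers and indices $j(i)$. If all of these customers have such ties, their no-purchase weights lie in the image of an open subset of $\mathbb R^m$ under a locally Lipschitz map into $\mathbb R^{m+1}$. This image is a null set, and there are finitely many choices. So almost surely at most $m$ customers are $0$-marginal. Since each $\mathcal Y_i$ is finite, no other customer is $\varepsilon$-marginal once $\varepsilon$ is small. ∎

### EC.1.5. Proof of Theorem 4

*Part (a).* Let $x_t=|\eta^t-r|$. Let $s_t=1$ if $\eta^t<r$, and $s_t=-1$ otherwise. The number of interested customers who are offered the product is $N/2+2v^t$. So $\delta^t=s_t/2$ with conditional probability $(N/2-2s_tv^t)/n\le N/n$, and $\delta^t=0$ otherwise. Consequently,
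$$n\,\mathbb E_t\big[(v^{t+1})^2-(v^t)^2\big]=\frac N8+\frac{N-1}2s_tv^t-2(v^t)^2 .$$

**Step 1: an energy balance.** Let $\omega_t=|v^t-\Delta^t/\tau|$, which is nonzero only when the projection acts. Let $\chi_t=2x_{t-1}/\tau$ if $s_t\ne s_{t-1}$, and $\chi_t=0$ otherwise. Then
$$s_t\Delta^t=\tau(s_tv^t+\omega_t)\qquad\text{and}\qquad s_t\Delta^t=x_{t-1}-\tau\chi_t-x_t .$$
So the quantity $W_t=(v^t)^2+(N-1)x_{t-1}/(2n\tau)$ satisfies
$$n\,\mathbb E_t[W_{t+1}-W_t]=\frac N8-2(v^t)^2-\frac{N-1}2(\chi_t+\omega_t).\tag{15}$$

We need $\mathbb Ex_T=o(T)$, which is clear for the safeguarded version. For the original version, let $C_t$ be the number of iterations after $t$ needed to visit everyone. If the price stays at or above $r$ from time $t$, it stops rising within $C_t$ iterations. Hence
$$\eta^T\le r+\frac{\tau N}4\Big(1+\max_{t\le T}C_t\Big).$$
Since $\Pr(C_t>k)\le ne^{-k/n}$, the expectation grows at most logarithmically in $T$.

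Choose horizons $T\to\infty$ that realize the lower limit in the theorem. Pass to a subsequence along which the finitely many averages below converge, and denote the limits by $[\,\cdot\,]$. Then (15) gives
$$2[v^2]+\frac{N-1}2\big([\chi]+[\omega]\big)=\frac N8.\tag{16}$$
In particular, $[v^2]\le N/16$.

**Step 2: crossings dissipate little.** When $s_t\ne s_{t-1}$, we have $x_{t-1}\le|\Delta^t|\le\tau|v^t|$, and $v^t$ has the sign $s_{t-1}$. Thus $\chi_t\le(s_{t-1}-s_t)v^t$ for all $t$. Summation by parts gives
$$[\chi]\le[s\delta]\le\frac N{2n}\le\frac18 .$$

**Step 3: the projection dissipates little.** In this market $G_t=Nx_t/4$ and $J_t\le N/(8n)$. So (10) with $\xi=\eta^*$ gives $[x]\le\tau n/2$, and hence $[W]\le N/3$.

Using $|x_t-x_{t-1}|\le\tau|v^t|$, we find
$$n\,\mathbb E_t(W_{t+1}-W_t)^2\le N\big(5(v^t)^2+\tfrac14\big).$$
The right side has average at most $N^2/2$. Now average the identity
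$$W_{t+1}^2-W_t^2=2W_t(W_{t+1}-W_t)+(W_{t+1}-W_t)^2,$$
using (15), $\chi_t\ge0$, and $W_T^2\ge0$. This gives
$$\Big[W\Big(2v^2+\frac{N-1}2\omega\Big)\Big]\le\frac N8[W]+\frac{N^2}4\le\frac{N^2}3.\tag{17}$$
Since $W_t\ge(v^t)^2$, it follows that $[v^4]\le N^2/6$.

If $\omega_t>0$, then $x_t=r$, so $x_{t-1}\ge r-\tau N/4\ge r/2$ and $W_t\ge Nr/(8n\tau)$. Therefore (17) also gives
$$\frac{N-1}2[\omega]\le\frac{3Nn\tau}r\le3\cdot10^{-4}N .$$
In particular, $[\omega]\le12\cdot10^{-4}$.

**Step 4: conclusion.** Inserting Steps 2 and 3 into (16) yields $[v^2]\ge N/64$. By Hölder's inequality,
$$[|v|]\ge\frac{[v^2]^{3/2}}{[v^4]^{1/2}}\ge\frac{\sqrt N}{210}.$$
The steps $\Delta^t$ have average zero, so $|[v]|\le[\omega]$. Hence $[v^+]\ge([|v|]-[\omega])/2\ge10^{-3}\sqrt N$.

*Part (b).* Let $m=\lceil8n/B\rceil\le9n/B$, $r_j=1$, and $c_j=n/m$. Give every customer the weights $w_{i0}=1$ and $w_{ij}=100^j$. From any nonempty assortment, a customer buys the *top* product, the one of largest index, with probability at least $0.99$. Offering each singleton with probability $1/m$ is feasible, so $\mathrm{OPT}\ge0.99n$.

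Let $k=\lceil n/B\rceil\le2n/B$. All customers in one batch receive the same assortment, whatever the prices. Those visited in the last $k$ iterations therefore have at most $k$ top products, of total capacity at most $kn/m\le n/4$. They generate at most $0.01n$ sales of other products. The expected number of remaining customers with a nonempty assortment is at most $n(1-B/n)^k\le n/e$. Thus
$$\mathbb E\sum_j\min\{Y_j^t,c_j\}\le0.63n,\qquad\text{and so}\qquad\mathbb E\big[\mathrm{OPT}-r^\top Y^t+\|(v^t)^+\|_1\big]\ge\frac n3 .$$

Here $R=2\sqrt m$ and $\|v^+\|_1\le\sqrt m\,\|v^+\|$. Therefore $\mathbb E\,\mathrm{Err}(y^t)\ge n/3\ge R\sqrt{nB}/18$.

If $\tau\le1/(6n)$, Theorem 2 gives $\langle\mathrm{OPT}-r^\top Y\rangle\le n/6$. Then $\langle\|v^+\|_1\rangle\ge n/6$, and Jensen's inequality gives $\langle\|v^+\|^2\rangle\ge n^2/(36m)\ge nB/324$. ∎

### EC.1.6. Proofs of Theorem 5 and Remark 2

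Let $a=\ell B/4$, and assume $\tau\le r/(B\ell^2)$. Suppose that at some time $v=-a$ and $\eta\in[r-\tau a,r)$. Suppose also that the next $\ell$ batches consist of distinct customers, none of whom is currently offered the product. As long as the price stays below $r$, after $j$ more iterations the excess demand is $jB/2-a$, and the price has changed by
$$\tau\sum_{l=1}^j\Big(\frac{lB}2-a\Big)=\frac{\tau B}4\,j\,(j+1-\ell).$$
This is nonpositive for $j\le\ell-1$. By induction, all $\ell$ batches are offered the product. The block ends with $v=a$ and a price that is higher by $\tau a$, hence in $[r,r+\tau a)$.

Symmetrically, suppose that $v=a$, that $\eta\in[r,r+\tau a)$, and that the next $\ell$ batches consist of distinct customers who are offered the product. Then all these offers are withdrawn. The block ends with $v=-a$ and a price that is lower by $\tau a$. In both blocks,
$$|\eta-r|\le\tau a+\frac{\tau B(\ell-1)^2}{16}=\frac{\tau B(\ell+1)^2}{16}\le\frac r4,$$
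so the projection never acts.

In Theorem 5 we have $a=n/4$, and each block is a sweep. Case (b) follows by alternating the two kinds of block.

In case (a), the price stays at most $\ell\tau n/4\le r/4$ during the first sweep, so every customer is offered the product. The price then rises by $\tau a$ per iteration until it enters $[r,r+\tau a)$. Under cyclic order any $\ell$ consecutive batches form a sweep, so the alternation starts there.

Over one period, the mean of $|v|$ is $\frac B{4\ell}\sum_{j=1}^\ell|2j-\ell|\ge n/8$. By symmetry, the mean of $v^+$ is half of this.

For Remark 2, split the cyclic order into $k$ blocks of $\ell$ batches. Initially offer the product exactly in the even-numbered blocks, so that $v=-a$, and take $\eta^0\in[r-\tau a,r)$. Each block is reversed when it is visited. Because $k$ is odd, the two kinds of block alternate forever. ∎

### EC.1.7. Proofs of Corollaries 2 and 3

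For Corollary 2, we have $\alpha=1/n$ and $B=1$. Average (12) over $t_0\le t<t_0+T$. Since $\Lambda$ is affine in $y$, maximizing over $\xi\in\mathcal P_R$ gives
$$\mathrm{Err}(\bar y)\le\frac nT\sum_tH_t+\frac{R^2}{\tau T}.$$
By (11) and (6), $\sum_t\mathbb EH_t\le n\big(\frac32\mathbb EL_{t_0}+\tau T\big)$. Insert (8) and use $T\ge n$:
$$\mathbb E\,\mathrm{Err}(\bar y)\le\frac32n\bar r\,q^{t_0-1}+\frac{2R^2}{\tau T}+\frac{13}4\tau n^2.\tag{18}$$
The choice $\tau=R/(n\sqrt T)$ proves the corollary.

For Corollary 3, replace $r^\top y_i$ by the revenue of customer $i$'s action, and replace every other occurrence of $y_i$ by its consumption vector. The proof of Lemma EC.1 uses only that $\Lambda$ is additive over customers and affine in $\eta$, and that $b_i$ is a best response. It is therefore unchanged. Feasibility of the initial plan gives $v^0\le0$ and $V_0\le0$, and each initial regret is at most $\bar r$. The noise bound becomes $\mathbb EJ_t\le d^2B^2$. Sections EC.1.2 and EC.1.3 then apply with this replacement, and the last term of (18) is multiplied by $d^2$. ∎
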